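# Rooted $k$-connectivity is hard to approximate within $k/\mathrm{polylog}\,k$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Rooted SND Augmentation, a subgraph of cost zero contains $k-1$ internally disjoint paths from a root to each terminal, and this number must be raised to $k$ at minimum cost. For undirected graphs, ratio $O(k)$ is known [Nutov 2012]. The best known hardness, even for the more general Rooted $k$-Connectivity problem, was $k^{1/5-\varepsilon}$ [Minzer and Zheng STOC 2024].

We close this gap up to polylogarithmic factors. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, for every sufficiently large constant $k$ the undirected problem is hard to approximate within $\Omega(k/\log^8 k)$, even with costs in $\{0,1,\infty\}$. The reduction starts from the 2-to-1 Games Theorem.

We also give the first ratio that is $o(n)$, where $n$ is the number of nodes. For directed and undirected Rooted SND Augmentation, a randomized polynomial time algorithm has expected ratio $O(n/\log\log\log n)$ for arbitrary edge-costs, and $n/2^{\Omega(\sqrt{\log n})}$ for cost in $\{0,1,\infty\}$.

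## 1 Introduction

### 1.1 Problems considered and related work

We write $\kappa_G(u,v)$ for the largest number of internally disjoint $uv$-paths in $G$. Survivable Network Design (SND) asks for a cheapest subgraph that meets given lower bounds on these numbers. We study the following rooted case.

Rooted $k$-Connectivity:
*Instance:* A graph on $n$ nodes with nonnegative edge-costs, a root $s$, a set $T$ of terminals, and an integer $k$.
*Objective:* Find a cheapest subgraph $G$ with $\kappa_G(s,t)\ge k$ for every $t\in T$.

Rooted SND Augmentation is the special case in which we are also given a zero-cost subgraph $J$ with $\kappa_J(s,t)=k-1$ for every $t\in T$. In Subset $k$-Connectivity there is no root, and $k$ paths are required between every two terminals. Missing edges have cost $\infty$, and $\mathsf{opt}$ denotes the optimum. Graphs are undirected unless stated otherwise.

Chakraborty, Chuzhoy, and Khanna [5] gave ratio $k^{O(k^2)}\log^4 n$ for the rooted problem. Chuzhoy and Khanna [8] and Nutov [22] made the dependence on $k$ polynomial. The algorithm of [22] has ratio $O(k\log|T|)$ for augmentation. Its factor $k$ comes from splitting the terminals into $O(k)$ classes, which is needed because one terminal may lie in the minimum cut of another. Nutov [23] later obtained $O(k)$ for augmentation and $O(k\log k)$ for Rooted $k$-Connectivity. The latter ratio also holds for Subset $k$-Connectivity with $|T|\ge 2k$ [24]; see also [16].

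The paper [22] ends with a list of open problems. The first, on a constant ratio for spanning connectivity augmentation, was recently solved by Belgi and Nutov [2]. Another asks for the approximability of undirected Rooted SND Augmentation, and whether a ratio sublinear in $n$ is possible. This is the problem we address.

Lando and Nutov [17] showed that the rooted problem is at least as hard as Directed Steiner Tree. Cheriyan, Laekhanukit, Naves, and Vetta [7] proved hardness $k^{\varepsilon}$ for some $\varepsilon>0$. Using randomized reductions, Laekhanukit [15] obtained $k^{1/10-\varepsilon}$. Minzer and Zheng [20] obtained $k^{1/5-\varepsilon}$, and $k^{1/3-\varepsilon}$ for general SND.

Serving the terminals separately gives ratio $|T|<n$. As a function of $|T|$ this is nearly optimal unless $\mathsf{NP}=\mathsf{ZPP}$ [18]. We know of no earlier $o(n)$ ratio that is valid for all $k$.

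### 1.2 Results and techniques

THEOREM 1.1. *There is an absolute constant $c>0$ such that the following holds for every sufficiently large constant $k$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, undirected* Rooted SND Augmentation *has no polynomial time approximation with ratio $ck/\log^8 k$, even with costs in $\{0,1,\infty\}$.*

COROLLARY 1.1. *Under the same assumption and for the same $k$, this bound holds for* Rooted $k$-Connectivity, Subset $k$-Connectivity, *and* SND *with requirements at most $k$.*

Thus the ratios $O(k)$ and $O(k\log k)$ above are optimal up to polylogarithmic factors, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Reductions from Label Cover lose powers of $k$ in two places. A constraint on two variables turns soundness $\delta$ into a cost gap of only about $\delta^{-1/2}$. Isolating one constraint from the others then takes a node-cut much larger than the alphabet.

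We use constraints on $\mathrm{polylog}\,q$ variables over an alphabet of size $q$, each realized by $q$ parallel tracks. A constraint tolerates the failure of most of its variables. This permits very heavy noise and gives a cost gap of $q/\mathrm{polylog}\,q$. Binary trees let us isolate each constraint with only $q\cdot\mathrm{polylog}\,q$ nodes.

Several ingredients are borrowed:

- Folded long codes are from [3], and decoding by influences is from [11, 10].
- Copying a value to one of two preimages is the usual passage from 2-to-1 games to unique games; see [4].
- Heavy noise, analyzed by hypercontractivity and the invariance principle [21], was used for large-alphabet CSPs in [19].
- Padding by zero-cost paths is from [14, 7], and random degree reduction was used in this setting in [15]. Trees were used to shorten the padding of directed instances in [18].

Our second result concerns the dependence on $n$.

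THEOREM 1.2. *Directed and undirected* Rooted SND Augmentation *admit randomized polynomial time algorithms with expected ratio $O(n/\log\log\log n)$ for arbitrary edge-costs, and $n/2^{\Omega(\sqrt{\log n})}$ for edge-costs in $\{0,1,\infty\}$.*

This answers the question on sublinear ratios only in the sense of $o(n)$; we do not obtain $n^{1-\varepsilon}$. The algorithm halves paths recursively, as in Savitch's theorem [26] and the recursive greedy method [6], but chooses midpoints for many terminals at once.

## 2 Hardness of Rooted SND Augmentation (Proof of Theorem 1.1)

### 2.1 The reduction

We pass through the following problem, with parameters $q,m,w,\Delta\ge2$. Throughout this section $p=mw$.

Track Cover:
*Instance:* $N$ disjoint *blocks* of $q$ *items* each, and a collection of *tests*. A test is an array of distinct blocks, with $m$ rows and $w$ columns, together with a numbering by $\mathbb Z_q$ of the items in each of these blocks. Every block occurs in at most $\Delta$ tests.
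*Objective:* Find a smallest item set that satisfies all tests. A set $A$ *satisfies* a test if, for some $z\in\mathbb Z_q$, every row has a block whose item number $z$ lies in $A$.

The next two statements are proved in Sections 2.2 and 2.3.

THEOREM 2.1. *Let $h=\lceil\log_2\Delta\rceil$ and $k>qp(4h+3)+p\Delta$. An instance of* Track Cover *can be transformed into an instance of* Rooted SND Augmentation *with requirement $k$, costs in $\{0,1,\infty\}$, and the same optimum. The running time is polynomial in $k$ and the input size.*

THEOREM 2.2. *Fix an even $m\ge6$, and let*
$$q=2^{m-5},\qquad w=8m\lceil\sqrt m\,\rceil,\qquad \Delta=16qp .$$
*There is a randomized polynomial time reduction from* 3SAT *to* Track Cover *with these parameters such that, with probability at least $0.9$, we have $\mathsf{opt}\le2N$ if the formula is satisfiable, and $\mathsf{opt}>qN/(512w^2)$ if it is not.*

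These imply Theorem 1.1. For the parameters of Theorem 2.2 we have $p=\Theta(m^{5/2})$ and $h=O(m)$, so the threshold for $k$ in Theorem 2.1 is $\Theta(2^mm^5)$. Given a large $k$, take the largest even $m$ whose threshold is below $k$. Then $k=\Theta(2^mm^5)$, and the gap is
$$\frac{q}{1024w^2}=\Omega\Big(\frac{2^m}{m^3}\Big)=\Omega\Big(\frac{k}{\log^8k}\Big).$$

*Proof of Corollary 1.1.* Only Subset $k$-Connectivity needs an argument, and it is a standard one (cf. [16]). In the instances of Section 2.2, all edges at $s$ are free and no terminal is adjacent to $s$. Replace $s$ by a free clique $C$ of $k$ new terminals, each joined for free to all neighbors of $s$.

A rooted solution gives each $t\in T$ a fan of $k$ paths to $C$, disjoint except at $t$. So $t$ still reaches $C$ after deleting any $k-1$ edges or other nodes. Two nodes of $C$ are joined by $k-1$ paths in $C$ and by one more through a common neighbor. Hence $T\cup C$ is $k$-connected. Conversely, a node-cut between $t$ and $s$ also separates $t$ from $C$. □

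### 2.2 Proof of Theorem 2.1

We first build a graph $G_0$. For each item it has one edge of cost $1$. All other edges of the construction cost $0$.

Each end of an item edge is the root of its own complete binary tree of depth $h$. Call these the *left* and *right* trees of the item. In each tree, assign distinct leaves to the tests that contain the item's block.

For each test $\tau$, add nodes $a_\tau,b_\tau$ and nodes $v^\tau_{z,i}$ for $z\in\mathbb Z_q$ and $1\le i<m$. Put $v^\tau_{z,0}=a_\tau$ and $v^\tau_{z,m}=b_\tau$. For every block in row $i$ of $\tau$ and every $z$, take the item number $z$ of that block. Join $v^\tau_{z,i-1}$ to the leaf of $\tau$ in its left tree, and join $v^\tau_{z,i}$ to the leaf of $\tau$ in its right tree. This completes $G_0$.

Let $W_\tau$ consist of the nodes $v^\tau_{z,i}$ for $0\le i\le m$, together with the nodes on the paths from the leaves of $\tau$ to their roots. The blocks of $\tau$ are distinct, so $G_0[W_\tau]$ consists of $q$ tracks from $a_\tau$ to $b_\tau$ that share only their ends. On track $z$, the nodes $v^\tau_{z,i-1}$ and $v^\tau_{z,i}$ are joined by $w$ parallel paths. Each of these contains exactly one item edge, namely item number $z$ of a block in row $i$.

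Identify an item set $A$ with its set of edges. We conclude:

(2.1) *$A$ satisfies $\tau$ if and only if $A$ and the free edges of $G_0$ contain an $a_\tau b_\tau$-path inside $W_\tau$.*

Let $\Gamma_\tau$ be the set of neighbors of $W_\tau$ in $G_0$ that lie outside $W_\tau$. It consists of the $2qph$ siblings of the nodes on the leaf-to-root paths.

Now add a root $s$ and, for each test, a terminal $t_\tau$ with edges $sa_\tau$ and $b_\tau t_\tau$. For every $x$ that is a terminal or a node of $G_0$, add a node $\hat x$ adjacent to $x$ and to $s$. Let
$$Z_\tau=\Gamma_\tau\ \cup\ \{t_{\tau'}:\tau'\ne\tau\text{ shares a block with }\tau\}\ \cup\ \{\hat x: x\in W_\tau\cup\{t_\tau\}\},$$
and make $t_\tau$ adjacent to all of $Z_\tau$.

Since $|W_\tau|\le qm+2qp(h+1)$, we have $|Z_\tau|\le qp(4h+3)+p\Delta\le k-1$. Add to $Z_\tau$ new nodes, adjacent only to $s$ and $t_\tau$, until $|Z_\tau|=k-1$. Sharing a block is a symmetric relation, so the neighbors of $t_\tau$ are exactly $Z_\tau\cup\{b_\tau\}$. Let $J$ be the graph of all free edges.

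LEMMA 2.1. *$\kappa_{J+A}(s,t_\tau)$ equals $k$ if $A$ satisfies $\tau$, and equals $k-1$ otherwise.*

*Proof.* For $x\in Z_\tau$, take the path $t_\tau,x,\hat x,s$ if $x$ is a terminal or lies in $\Gamma_\tau$, and the path $t_\tau,x,s$ otherwise. In the first case $\hat x\notin Z_\tau$. So these $k-1$ paths of $J$ are internally disjoint, and they avoid $W_\tau$. If $A$ satisfies $\tau$, then (2.1) supplies one more path, through $W_\tau$. There cannot be more, since $t_\tau$ has degree $k$.

Suppose that $A$ does not satisfy $\tau$. Let $X$ consist of $t_\tau$ and the component of $b_\tau$ in $(J+A)[W_\tau]$. Then $a_\tau\notin X$, so $s$ has no neighbor in $X$.

A neighbor of $x\in X\cap W_\tau$ outside $X$ is one of the following: a node of $\Gamma_\tau$, the node $\hat x$, or a terminal $t_{\tau'}$ with $x\in\Gamma_{\tau'}$. In the last case $x$ is a tree node whose block occurs in both $\tau$ and $\tau'$, so $t_{\tau'}\in Z_\tau$. Hence all neighbors of $X$ lie in $Z_\tau$, and $Z_\tau$ separates $t_\tau$ from $s$. □

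Taking $A=\emptyset$ gives $\kappa_J(s,t_\tau)=k-1$, so we have an augmentation instance. Its solutions are exactly the item sets that satisfy all tests. This proves Theorem 2.1.

### 2.3 Proof of Theorem 2.2

A *2-to-1 game* is a bipartite multigraph $(X,Y,\mathcal E)$ without isolated vertices, with alphabets $\Sigma$ for $X$ and $\Lambda$ for $Y$. Each edge $e$ carries a map $\pi_e:\Sigma\to\Lambda$ in which every value has at most two preimages. A labeling $\ell$ satisfies $e=xy$ if $\pi_e(\ell(x))=\ell(y)$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

THEOREM 2.3. ([12, 9, 1, 13]) *For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$.*

(Edge weights, if present, are replaced by parallel edges with an arbitrarily small change in value.)

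For $F:\mathbb Z_q^I\to\mathbb R$, let $\hat F(\alpha)$ be its Fourier coefficient at the character $\chi_\alpha$, $\alpha\in\mathbb Z_q^I$. Let $|\alpha|$ be the size of the support of $\alpha$, and put
$$\mathrm{Inf}_i(F)=\sum_{\alpha_i\ne0,\ |\alpha|\le m}|\hat F(\alpha)|^2 .$$
Then $\sum_i\mathrm{Inf}_i(F)\le m\|F\|_2^2$. We use two standard hypercontractive inequalities [25, Chapters 9 and 10]:

- **(H1)** A multilinear polynomial $H$ in independent uniform signs satisfies $\|H\|_m^2\le\sum_S m^{|S|}\hat H(S)^2$.
- **(H2)** On a product of finite probability spaces whose atoms have probability at least $1/q$, a function $H$ of degree at most $m$ satisfies $\|H\|_m\le(mq)^{m/2}\|H\|_2$.

The next lemma is the moment form of the invariance principle [21]. We include its short proof.

LEMMA 2.2. *Let $Q:\mathbb Z_q^I\to\mathbb R$ have degree at most $m$, with $\|Q\|_2\le1$ and $\mathrm{Inf}_i(Q)\le\theta$ for all $i$. Then*
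$$\mathbb E[Q^m]\le\Big(\sum_\beta m^{|\beta|}|\hat Q(\beta)|^2\Big)^{m/2}+C\sqrt\theta,$$
*where $C$ depends only on $m$ and $q$.*

*Proof.* Fix a real orthonormal basis $1,\phi_1,\dots,\phi_{q-1}$ of the functions on $\mathbb Z_q$, and expand $Q$ in the product basis. One coordinate at a time, replace $(\phi_1,\dots,\phi_{q-1})$ by $q-1$ independent uniform signs. The monomials remain orthonormal throughout.

At coordinate $i$, write the polynomial as $U+V$ before the replacement and as $U+V'$ after it, where $U$ collects the monomials not involving $i$. Given the other coordinates, $V$ and $V'$ have mean zero and the same variance. So the $m$th moment changes by
$$\sum_{j\ge3}\binom mj\,\mathbb E\big[U^{m-j}(V^j-V'^j)\big].$$

We have $\|U\|_2\le1$ and $\|V\|_2^2=\|V'\|_2^2=\mathrm{Inf}_i(Q)\le 1$. By Hölder's inequality and (H2), the change is at most $C'\,\mathrm{Inf}_i(Q)^{3/2}$ in absolute value, where $C'=C'(m,q)$. The changes sum to at most $C'm\sqrt\theta$. Now apply (H1) to the final polynomial. Its squared coefficients of each degree have the same sum as those of $Q$. □

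Set
$$\gamma=\frac1{\lceil\sqrt m\,\rceil},\qquad\mu=\frac1{64w^2}.$$
Choose $\theta>0$ with $C\sqrt\theta\le\mu^{m/2}$. Take a game from Theorem 2.3 with $\delta=\min\{1/(1000qm),\ \theta/(9m)\}$.

**Blocks and items.** Make $100p^2\deg(x)$ *copies* of each $x\in X$. Consider triples $(u,g,z)$, where $u$ is a copy, $g\in\mathbb Z_q^\Sigma$, and $z\in\mathbb Z_q$. For $d\in\mathbb Z_q$, let $g+d$ denote $g$ with $d$ added to every coordinate.

An item $[u,g,z]$ is a class of triples under $(u,g,z)\sim(u,g+d,z+d)$. The block of $(u,g)$ is $\{[u,g,z]:z\in\mathbb Z_q\}$, and the pair $(u,g)$ numbers its items by $z$. The number $N$ of blocks is polynomial in the size of the game.

**A random test.** Pick $y\in Y$ with probability $\deg(y)/|\mathcal E|$, and pick $f\in\mathbb Z_q^\Lambda$ uniformly. Given $y$ and $f$, fill the $p$ cells of the array independently, each with the numbered block of a *probe* $(u,g)$ drawn as follows.

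1. Pick a uniform edge $e=xy$ at $y$, and a uniform copy $u$ of $x$.
2. Independently for each $b\in\Lambda$, select at most one $a\in\pi_e^{-1}(b)$, each with probability $\gamma/2$. If $a$ is selected, set $g(a)=f(b)$.
3. Choose all other coordinates of $g$ independently and uniformly.

Marginally, each probe is uniform over all pairs $(u,g)$, so its block is uniform. For now a test may repeat a block; satisfaction is defined as before.

LEMMA 2.3. *If the game has value at least $1-\delta$, then some set of $N$ items fails a random test with probability at most $2\delta+me^{-2m}$.*

*Proof.* Let $\ell$ be an optimal labeling. Take all items $[u,g,g(\ell(x))]$, where $u$ is a copy of $x$. This is one item per block.

With probability at least $1-2\delta$, at least half of the edges at $y$ are satisfied. Fix such a $y$ and any $f$, and let $z=f(\ell(y))$. With probability at least $\gamma/4$, a probe picks a satisfied edge and selects $\ell(x)$. Its item number $z$ then belongs to our set. So each row fails with probability at most $e^{-\gamma w/4}=e^{-2m}$. □

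LEMMA 2.4. *If the game has value at most $\delta$, then every set $A$ of at most $\mu qN/8$ items satisfies a random test with probability at most $1/2$.*

*Proof.* Let $F_u(g)$ be the indicator of $[u,g,0]\in A$. Define
$$P_y(f)=\mathbb E[F_u(g)\mid y,f],\qquad \mu_y=\mathbb E_fP_y(f).$$
Since $[u,g,z]=[u,g-z,0]$, the probability, given $y$ and $f$, that item number $z$ of a probe lies in $A$ is $P_y(f-z)$. Also $\mathbb E_y\mu_y=|A|/(qN)\le\mu/8$, so $\Pr[\mu_y>\mu]\le1/8$.

*The coefficients of $P_y$.* Fix an edge $e$. Write $\alpha\to\beta$ if $\pi_e$ maps the support of $\alpha$ bijectively onto the support of $\beta$, with $\beta_{\pi_e(a)}=\alpha_a$ on that support. If $\alpha\to\beta$, then
$$\mathbb E[\chi_\alpha(g)\mid e,f]=(\gamma/2)^{|\beta|}\chi_\beta(f).$$
If $\pi_e$ is not injective on the support of $\alpha$, this expectation is $0$, because some coordinate of the support is always drawn in step 3.

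For each $\beta$ there are at most $2^{|\beta|}$ vectors $\alpha$ with $\alpha\to\beta$. Hence, by Cauchy–Schwarz and $\gamma^2\le1/m$,
$$|\hat P_y(\beta)|^2\le m^{-|\beta|}\ \mathbb E_{e,u\mid y}\sum_{\alpha\to\beta}|\hat F_u(\alpha)|^2 .$$
Summing over the relevant $\beta$, and using Parseval's identity and $F_u^2=F_u$, gives
$$\sum_\beta m^{|\beta|}|\hat P_y(\beta)|^2\le\mu_y,\tag{2.2}$$
$$\mathrm{Inf}_b(P_y)\le\mathbb E_{e,u\mid y}\sum_{a\in\pi_e^{-1}(b)}\mathrm{Inf}_a(F_u).\tag{2.3}$$

*Few vertices are influential.* Call $y$ influential if $\mathrm{Inf}_b(P_y)>\theta$ for some $b$, and label it by such a $b$. Label the other vertices of $Y$ arbitrarily. To label $x\in X$, pick a uniform copy $u$ of $x$, and then pick each $a\in\Sigma$ with probability at least $\mathrm{Inf}_a(F_u)/m$. This is possible because these numbers sum to at most $1$.

By (2.3), the expected fraction of satisfied edges at an influential vertex is at least $\theta/m$. Therefore $\Pr[y\text{ is influential}]\le m\delta/\theta<1/8$.

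*The remaining vertices.* Fix a non-influential $y$ with $\mu_y\le\mu$. Let $Q$ be the part of $P_y$ of degree at most $m$. By Lemma 2.2 and (2.2),
$$\mathbb E[Q^m]\le2\mu^{m/2},\qquad\|P_y-Q\|_2^2\le m^{-m}\mu .$$
As $m$ is even, Markov's inequality gives
$$\Pr[|Q|\ge2\sqrt\mu]\le2\cdot2^{-m},\qquad \Pr[|P_y-Q|\ge2\sqrt\mu]\le2^{-m}.$$

Fix $z$. Since $4\sqrt\mu=1/(2w)$, we have $P_y(f-z)<1/(2w)$ except with probability $3\cdot2^{-m}$ over $f$. For such an $f$, each row has an item number $z$ in $A$ with probability at most $1/2$, independently of the other rows. So $z$ satisfies the test with probability at most $4\cdot2^{-m}$. A union bound over $z$ gives $4q\cdot2^{-m}=1/8$.

Altogether, $A$ satisfies the test with probability at most $3/8$. □

**Bounding the number of occurrences.** Draw $M=8qN$ independent tests. Discard a test if it repeats a block, or if one of its blocks occurs in at least $\Delta$ of the other drawn tests. The remaining tests form the instance of Track Cover.

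Two probes of a test pick the same copy with probability at most $1/(100p^2)$. So a test repeats a block with probability at most $1/200$. The number of other tests that contain a given block is binomial, with mean at most $Mp/N=\Delta/2$. By the Chernoff bound, the second reason for discarding has probability at most $pe^{-\Delta/6}\le1/200$. Hence, with probability at least $0.96$, at most $M/4$ tests are discarded.

Suppose the game has value at least $1-\delta$. Take the set of Lemma 2.3, and add $m$ items for each test that it fails. The expected number of added items is at most
$$8qNm\,(2\delta+me^{-2m})\le0.02N.$$
So $\mathsf{opt}\le2N$ with probability at least $0.98$.

Suppose the game has value at most $\delta$. By Lemma 2.4 and Hoeffding's inequality, a fixed set of at most $\mu qN/8$ items satisfies at least $3M/4$ of the drawn tests with probability at most $e^{-M/8}=e^{-qN}$. There are only $2^{qN}$ item sets, so with probability at least $0.99$ no such set does. Thus $\mathsf{opt}>\mu qN/8=qN/(512w^2)$ with probability at least $0.95$.

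This proves Theorem 2.2, and with it Theorem 1.1.

## 3 Algorithm for Rooted SND Augmentation (Proof of Theorem 1.2)

Bidirecting the edges loses a factor of at most $2$, so assume that the graph is directed. Split the nodes in the usual way, so that internally disjoint paths become unit-capacity flows. For each terminal $t$, let $G_t$ be the residual digraph of a maximum $st$-flow in $J$. Add to $G_t$ all zero-cost arcs outside $J$, and an arc from $t$ to a new common sink $\omega$.

The digraphs $G_t$ share a set of $\nu=2n+1$ nodes. An arc set $I$ is feasible if and only if every $G_t+I$ has an $s\omega$-path.

The most expensive single terminal determines $\mathsf{opt}$ within a factor $n$. By trying $O(\log n)$ scalings, we may assume $1/2<\mathsf{opt}\le1$, and we delete the arcs of cost above $1$. Fix an optimal solution $S$.

Given integers $2\le\sigma\le K\le L$, call a purchasable arc *heavy* if its cost exceeds $1/K$, *light* if its cost is at most $1/L$, and *medium* otherwise.

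DEFINITION 3.1. *A* package *is a nonnegative vector $x$ on the heavy and light arcs that is integral on the heavy arcs. Its cost is $c(x)=\sum_ec_ex_e$. Consider unit $uv$-flows that use $G_t$ and the medium arcs without capacity bounds, and the heavy and light arcs with capacities $x$. Let $d^x_t(u,v)$ be the least cost incurred on medium arcs by such a flow, or $\infty$ if there is none. We say that $x$* serves *$t$ if $d_t^x(s,\omega)\le2/\sigma$.*

LEMMA 3.1. *Suppose that the medium arcs of $S$ cost at most $1/\sigma$ in total. Given any $M$ terminals, one can compute in time $\mathrm{poly}(n,K)$ a package that serves at least half of them and costs at most $B(K)$, where $K\le B(K)=2^{O(\log^2K)}$.*

*Proof.* Put
$$\eta=\frac1{2K\sigma},\qquad H=\lceil\log_22K\rceil,\qquad \lambda=2(H+1)(10K^2)^3 .$$
A *state* is a pair $(u,j)$ of a node and an integer $0\le j\le4K$. A package $x$ *links* $(u,j)$ to $(v,j')$ for $t$ if $d^x_t(u,v)\le(j'-j)\eta$. If $x$ links $\alpha$ to $\xi$ for $t$, and $x'$ links $\xi$ to $\beta$ for $t$, then $x+x'$ links $\alpha$ to $\beta$ for $t$.

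We compute packages $x_h(\alpha,\beta)$ for all pairs of states and for $h=0,\dots,H$. While such a package is being built, a terminal is *open* if the package does not yet link $\alpha$ to $\beta$ for it.

*Level $0$.* Let $\alpha=(u,j)$ and $\beta=(v,j')$. If $u=v$ or $j>j'$, take the zero package. Otherwise start with the heavy arc $uv$, if it exists, and repeatedly solve the following LP. Its variables are:

- capacities $y$ on the light arcs, with $c(y)\le1$;
- for each open $t$, a $uv$-flow of value $\varphi_t\le1$ that uses $G_t$, the medium arcs, and the light arcs with capacities $y$, and whose cost on medium arcs is at most $\varphi_t(j'-j)\eta$.

The objective is to maximize $\sum_t\varphi_t$. Stop if the optimum is at most $M/\lambda$. Otherwise more than $M/(2\lambda)$ open terminals have $\varphi_t\ge1/(2\lambda)$. Add $2\lambda y$ to the package, which closes all of them. There are at most $2\lambda$ additions, so the package costs at most $1+4\lambda^2$.

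*Level $h\ge1$.* Start with $x_{h-1}(\alpha,\beta)$. Say that a state $\xi$ *suits* $t$ if, for $t$, the package $x_{h-1}(\alpha,\xi)$ links $\alpha$ to $\xi$ and the package $x_{h-1}(\xi,\beta)$ links $\xi$ to $\beta$. While some $\xi$ suits more than $M/\lambda$ open terminals, add these two packages.

There are at most $\lambda$ such steps. So every package of level $H$ costs at most
$$B(K):=(1+4\lambda^2)(2\lambda+1)^H.$$
We return $x_H((s,0),(\omega,4K))$.

*Analysis.* The set $S$ has fewer than $K$ heavy arcs. Let $R$ be the set of states whose node is $s$, $\omega$, or an end of such an arc. Then $|R|\le10K^2$.

For each $t$, fix a simple $s\omega$-path in $G_t+S$. Cut it into fewer than $2K$ pieces, each a single heavy arc or a maximal subpath without heavy arcs. Round the medium cost of each piece up to a multiple of $\eta$. The rounded costs sum to at most $1/\sigma+2K\eta=4K\eta$. The ends of the pieces and the partial sums therefore define states
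$$(s,0)=\alpha_0,\ \alpha_1,\ \dots,\ \alpha_r=(\omega,4K)$$
in $R$, where the last piece receives any unused budget.

Call $t$ *lost* if one of the following holds:

- for some two consecutive states $\alpha,\beta$ of its sequence, $t$ is left open in $x_0(\alpha,\beta)$;
- for some $h\ge1$ and $\alpha,\xi,\beta\in R$, it is left open in $x_h(\alpha,\beta)$ although $\xi$ suits it.

Each pair $(\alpha,\beta)$ loses at most $M/\lambda$ terminals in the first way. Indeed, a heavy piece is linked from the start, and the light arcs of $S$ give an LP solution with $\varphi_t=1$ for all the other pieces. Each tuple $(h,\alpha,\xi,\beta)$ loses at most $M/\lambda$ terminals in the second way, by the stopping rule. In total at most $(H+1)|R|^3M/\lambda\le M/2$ terminals are lost.

If $t$ is not lost, induction on $h$ shows that $x_h(\alpha_i,\alpha_{i'})$ links $\alpha_i$ to $\alpha_{i'}$ for $t$ whenever $1\le i'-i\le2^h$. Since $r\le2^H$, the returned package serves $t$. □

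LEMMA 3.2. *From a package $x$ that serves $M\le n$ terminals, one can obtain an arc set feasible for these terminals with expected cost at most $(1+\rho)c(x)+8M/\sigma+1$, where $\rho=O(n\sigma\log L/L)$.*

*Proof.* Let $r=\lceil8L/\sigma\rceil$ and $\rho=4\nu\lceil\ln(r+1)\rceil/r$. Buy the heavy arcs in the support of $x$. Buy each light arc $e$ independently with probability $\min\{1,\rho x_e\}$. Then buy a cheapest completion for each terminal separately; it costs at most $1$.

Fix a terminal $t$, and omit the unbought heavy arcs. Assign lengths as follows:

- $0$ to the arcs of $G_t$ and to the arcs bought before the completions;
- $1$ to the other light arcs;
- $\lceil Lc_e\rceil\le2Lc_e$ to a medium arc $e$.

If the distance from $s$ to $\omega$ is less than $r$, the completion costs at most $(r-1)/L\le8/\sigma$.

Call a map $\psi$ from the nodes to $\{0,\dots,r\}$ *admissible* if $\psi(s)=0$, $\psi(\omega)=r$, and its increase is at most $0$ along arcs of $G_t$ and bought heavy arcs, at most $1$ along light arcs, and at most $2Lc_e$ along each medium arc $e$. This notion does not depend on the random choices. Let $E_\psi$ be the set of light arcs along which $\psi$ increases.

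Summing the increase of an admissible $\psi$ over the flow that serves $t$ gives $r\le4L/\sigma+x(E_\psi)$. Hence $x(E_\psi)\ge r/2$.

If the distance from $s$ to $\omega$ is at least $r$, then the distance from $s$, truncated at $r$, is an admissible $\psi$ for which no arc of $E_\psi$ was bought. This has probability at most $(r+1)^\nu e^{-\rho r/2}\le2^{-\nu}$. Summing over the terminals proves the lemma. □

**Arbitrary costs.** Assume that $n$ is large. Put
$$\sigma=\lfloor\tfrac12\log_2\log_2\log_2n\rfloor,\qquad K_1=\sigma,\qquad K_{i+1}=B(K_i)^4 .$$
Since $\log K_{i+1}=O(\log^2K_i)$, we have $\log K_{\sigma+1}\le(O(\log\sigma))^{2^\sigma}\le\log n$.

The $\sigma$ cost ranges $(1/K_{i+1},1/K_i]$ are disjoint. So for some $i\le\sigma$, the hypothesis of Lemma 3.1 holds with $K=K_i$ and $L=K_{i+1}$. We try every $i$ and keep the cheapest result.

Apply Lemmas 3.1 and 3.2 to the unserved terminals $\lceil\log_2\sigma\rceil$ times. For the correct $i$, at most $n/\sigma$ terminals remain, and we buy a cheapest path for each. Write $B=B(K)$. Since $\sigma\le B$ and $L=B^4\le n$, the expected total cost is
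$$O\Big(\Big(B+\frac{nB\sigma\log L}{L}\Big)\log\sigma+\frac n\sigma\Big)=O\Big(\frac n\sigma\Big).$$

**Costs in $\{0,1,\infty\}$.** Guess $|S|$ and scale so that $\mathsf{opt}=1$. Choose $K=2^{\Theta(\sqrt{\log n})}$ with $B(K)\le\sqrt n$, and put $L=K$ and $\sigma=\lfloor\sqrt K\rfloor$.

If $|S|<K$, all arcs are heavy, so the support of a package is feasible for the terminals it serves. Then $O(\log n)$ applications of Lemma 3.1 serve all terminals, at cost $O(\sqrt n\log n)$.

If $|S|\ge K$, all arcs are light. A single flow LP gives a package of cost at most $1$ that serves all terminals. Lemma 3.2 then gives expected cost $O(n\log K/\sqrt K)$.

In both cases the ratio is at most $n/2^{\Omega(\sqrt{\log n})}$. This proves Theorem 1.2.

## 4 Open problems

- Is undirected Rooted SND Augmentation hard to approximate within $\Omega(k)$? Can Theorem 1.1 be proved assuming only $\mathsf P\ne\mathsf{NP}$? Randomness is needed only to bound the number of tests per block.
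- Is the factor $\log k$ in the $O(k\log k)$ ratio for Rooted $k$-Connectivity necessary?
- Does Rooted SND Augmentation admit ratio $O(n^{1-\varepsilon})$ for some fixed $\varepsilon>0$, at least for costs in $\{0,1,\infty\}$?
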